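# Exactly Optimal Preparation of the Feature States of Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao's quantum algorithm for training radial basis function (RBF) networks uses two encodings of a sample $\mathbf x\in\mathbf R^N$. The input is an amplitude encoding, while the kernel matrix is built from coherent states. We determine the exact cost of converting the first into the second. Our main tool is an algorithm that prepares the degree-$\ell$ spherical harmonic state of an unknown real unit vector, without error, in $\ell$ queries. It follows that, for every positive definite RBF, every dimension and every $T$, the best squared overlap with the feature state attainable in $T$ queries is the sum of the first $T+1$ Gegenbauer coefficients of the kernel. As the number of samples grows, the same sum is the optimal fidelity for the kernel density matrix. For the Gaussian RBF of width $\sigma$, there is a sharp threshold at $\|\mathbf x\|^2/\sigma^2=T+T(T-1)/(N-1)$. The same threshold gives the number of copies of a real state that $T$ queries can produce. We also solve the readout problem exactly: the least root mean square error in estimating a real state with $T$ queries is determined by the largest zero of a Gegenbauer polynomial, and equals $(1+O(N^{-1/2}))\,N/(N+2T)$.

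*Keywords:* quantum algorithm, radial basis function network, coherent state, spherical harmonics, query complexity

## 1 Introduction

### 1.1 Backgrounds

Suppose that the centers of a Gaussian RBF network are its training samples $\mathbf x^{(1)},\dots,\mathbf x^{(M)}\in\mathbf R^N$. The weights then solve a linear system with matrix $A=(\exp(-\|\mathbf x^{(i)}-\mathbf x^{(j)}\|^2/2\sigma^2))_{M\times M}$. In [1], Shao obtains this matrix from the $N$-mode coherent states $|\psi_{\mathbf x}\rangle$, whose inner products are Gaussian (see also [2, 3]):

$$|\Phi\rangle=\frac1{\sqrt M}\sum_{i=1}^M|i\rangle|\psi_{\mathbf x^{(i)}}\rangle,\qquad \mathrm{Tr}_2|\Phi\rangle\langle\Phi|=\frac AM .\tag{1.1}$$

The coherent states are prepared one coordinate at a time, which puts a factor $N$ into [1, theorem 1]. However, the stated input assumption of [1] supplies the norm $\|\mathbf x\|$ and the amplitude encoding $|\mathbf x\rangle$. For vectors produced by another quantum algorithm, such as the centers found by quantum K-means, the coordinates are not available at all. This suggests the following question.

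*How many calls to a circuit for $|\mathbf x\rangle$ does one feature state $|\psi_{\mathbf x}\rangle$ cost, and how does the answer depend on the RBF?*

The usual way to get a nonlinear kernel from amplitude encodings is to take tensor powers [4]. For the Gaussian, this means truncating a Taylor series [5], and it needs about $\|\mathbf x\|^2/\sigma^2$ calls. Tensor powers can sometimes be made more cheaply than one factor at a time. In fixed dimension, $T$ uses of a gate can imitate nearly $T^2$ parallel uses on most inputs [6, 7]. Recently, Hao, Li, Liu and Zhan [8] showed that $O(\sqrt{rN})$ calls to the reflection about an unknown state produce $r$ copies of it, and that this order is optimal for that oracle. For the related problem of reading out a state from its preparation circuit, van Apeldoorn et al. [9] proved that $\widetilde\Theta(N/\epsilon)$ calls are necessary and sufficient.

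These results give orders of magnitude for particular targets. We give the optimum itself, for all positive definite RBFs and all values of the parameters. For copies and for readout of real states, the orders $\sqrt{rN}$ and $N/\epsilon$ are not new. Our contribution there is the sharp threshold and the exact error.

### 1.2 Feature states of radial basis functions

Throughout, $N\ge2$ and $V=\mathbf C^N$ has basis $|0\rangle,\dots,|N-1\rangle$. Write $\mathbf x=R\,u$, where the norm $R$ is known and $u$ is an unknown real unit vector. An *oracle* for $u$ is any unitary $U$ on $V$ with $U|0\rangle=|u\rangle$. An algorithm has to work for every such $U$.

A *query* applies $I$, $U$ or $U^\dagger$ according to a control register. If controlled-$U$ and controlled-$U^\dagger$ are charged separately, a query costs one of each. With $M$ samples, a further control register selects one of the oracles $U_1,\dots,U_M$. Operations that do not depend on the oracles cost no queries.

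Let $\phi$ be a continuous positive definite RBF with $\phi(0)=1$. Its *feature states* are unit vectors with $\langle\psi_{\mathbf x}|\psi_{\mathbf y}\rangle=\phi(\|\mathbf x-\mathbf y\|)$. Fix $R$ and write $\psi(u)$ for $|\psi_{Ru}\rangle$. Then

$$\langle\psi(u)|\psi(v)\rangle=k(u\cdot v),\tag{1.2}$$

where $k(t)=\phi(R\sqrt{2-2t})$. For the Gaussian, $k(t)=e^{z(t-1)}$, where $z=R^2/\sigma^2$ is the mean photon number. We only use (1.2), so our results also cover $\psi(u)=|u\rangle^{\otimes z}$, for which $k(t)=t^z$.

Let $G_\ell$ be the Gegenbauer polynomials of the unit sphere in $\mathbf R^N$, normalized by $G_\ell(1)=1$ (see appendix A). By Schoenberg's theorem [10], every continuous real $k$ that arises from unit vectors as in (1.2) has a unique expansion

$$k(t)=\sum_{\ell\ge0}p_\ell G_\ell(t),\qquad p_\ell\ge0,\qquad\sum_\ell p_\ell=1 .\tag{1.3}$$

Our answers are expressed through

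$$F(T)=\sum_{\ell=0}^Tp_\ell,\qquad \mu_T=\frac{T(T+N-2)}{N-1}=T+\frac{T(T-1)}{N-1}.\tag{1.4}$$

In (1.1), the feature states are prepared under the control of $|i\rangle$. Garbage or a phase that depends on the sample would change the matrix $A$. We therefore define the *overlap* of a unitary algorithm with final state $\Psi(U)$ as $\min_U\mathrm{Re}\langle\psi(u)|\Psi(U)\rangle$, where the target has all its work registers in the zero state. Lower bounds that allow garbage are proved in sections 3.2 and 4.1.

### 1.3 Basic idea of the quantum algorithm

The expansion (1.3) splits $\psi(u)$ into orthogonal *harmonic states* $Y_\ell(u)$ with weights $p_\ell$. The state $Y_\ell(u)$ is the normalized traceless part of $|u\rangle^{\otimes\ell}$. By the polynomial method [11, 12], $T$ queries cannot reach the components with $\ell>T$. Discarding the high components is a familiar step, both in superreplication [6, 7] and in classical kernel approximation [13].

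The difficulty is to reach *every* component with $\ell\le T$. Postselecting on $|u\rangle^{\otimes \ell}$ does not work, since its traceless part has exponentially small weight when $\ell\ge N$.

We raise the degree in two ways at once. Applying $U^\dagger$ to one half of an entangled pair raises the degree, but leaves an unwanted component. Applying $U$ raises the degree exactly if that same component is present in the right proportion. So each query runs both operations in superposition, and the component created by $U^\dagger$ is consumed by $U$ in the next query. A backward recursion chooses the proportions so that nothing is left at the end.

This prepares $Y_\ell(u)$ in $\ell$ queries (see theorem 1), and shows that the optimal overlap is $\sqrt{F(T)}$ (see theorem 2). We then find the threshold for the Gaussian (see theorem 3) and the optimal readout error (see theorem 4).

## 2 Preparing the harmonic states

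### 2.1 Raising the degree

Let $|\Omega\rangle=N^{-1/2}\sum_j|j,j\rangle$. Let $H_m\subset V^{\otimes m}$ be the space of symmetric tensors that vanish when two factors are contracted with $\langle\Omega|$. Denote its projector by $\Pi_m$ and its dimension by $d_m$. Note that $H_{m+1}\subset H_m\otimes V$. Define

$$Y_m=Y_m(u)=\nu_m^{-1/2}\,\Pi_m|u\rangle^{\otimes m},\qquad \nu_m=\|\Pi_m|u\rangle^{\otimes m}\|^2 .$$

Then $\langle Y_m(u)|Y_m(v)\rangle=G_m(u\cdot v)$. The polynomials satisfy $tG_m=a_mG_{m+1}+b_mG_{m-1}$, where $a_0=1$, $b_0=0$ and

$$a_m=\frac{m+N-2}{2m+N-2},\qquad b_m=\frac m{2m+N-2}\qquad(m\ge1).\tag{2.1}$$

In particular, $a_m+b_m=1$ and $b_m\le a_m$.

**Proposition 1** *For $m\ge1$, let $\gamma_m=a_{m-1}/(Nb_m)$. The map*

$$E_mh=\gamma_m^{-1/2}(\Pi_m\otimes I)(h\otimes|\Omega\rangle)$$

*is an isometry from $H_{m-1}$ into $H_m\otimes V$. For every oracle $U$, there is a unit vector $Z_m\in H_m\otimes V$ with $(I\otimes\langle0|)Z_m=0$ such that*

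$$(I\otimes U)\big(\sqrt{a_m}\,Y_m|0\rangle+\sqrt{b_m}\,Z_m\big)=Y_{m+1},\tag{2.2}$$

$$(I\otimes U^\dagger)\,E_mY_{m-1}=\sqrt{b_m}\,Y_m|0\rangle-\sqrt{a_m}\,Z_m .\tag{2.3}$$

**Proof.** (1). The tensor $(I-\Pi_m)|u\rangle^{\otimes m}$ is a sum of terms containing a factor $|\Omega\rangle$. Hence, for unit vectors $v$, the function

$$\nu_mG_m(u\cdot v)=\langle v|^{\otimes m}\Pi_m|u\rangle^{\otimes m}$$

differs from $(u\cdot v)^m$ by a polynomial of degree at most $m-2$ in $v$. The leading coefficient of $G_m$ is $1/(a_0\cdots a_{m-1})$, so $\nu_m=a_0\cdots a_{m-1}$.

Since $H_{m+1}\subset H_m\otimes V$, the inner product of $Y_{m+1}$ and $Y_m|u\rangle$ is $\sqrt{\nu_{m+1}/\nu_m}=\sqrt{a_m}$. The vector $(I\otimes\langle u|)Y_{m+1}\in H_m$ is fixed by the stabilizer of $u$ in $O(N)$, so it is a multiple of $Y_m$. Thus, for all $m\ge 0$,

$$(I\otimes\langle u|)Y_{m+1}=\sqrt{a_m}\,Y_m .\tag{2.4}$$

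(2). Let $D_m:H_m\otimes V\to H_{m-1}$ contract the last two factors with $\langle\Omega|$. Then $E_m=\gamma_m^{-1/2}D_m^\dagger$. By Schur's lemma, $D_mD_m^\dagger$ is a scalar. Its trace is

$$\mathrm{Tr}[(\Pi_m\otimes I)(I\otimes|\Omega\rangle\langle\Omega|)]=d_m/N .$$

By (A.3), the scalar is $d_m/(Nd_{m-1})=\gamma_m$. So $E_m$ is an isometry. Its range is orthogonal to $Y_{m+1}$, because $D_mY_{m+1}=0$.

(3). Since $u$ is real, (2.4) gives

$$D_m(Y_m|u\rangle)=N^{-1/2}(I\otimes\langle u|)Y_m=\sqrt{a_{m-1}/N}\;Y_{m-1}.$$

So the inner product of $E_mY_{m-1}$ and $Y_m|u\rangle$ is $\sqrt{b_m}$. The stabilizer argument of part (1) then gives

$$(I\otimes\langle u|)E_mY_{m-1}=\sqrt{b_m}\,Y_m.\tag{2.5}$$

The unit vector $Y_m|u\rangle$ has components $\sqrt{a_m}$ and $\sqrt{b_m}$ along two orthonormal vectors, and $a_m+b_m=1$. Therefore

$$Y_m|u\rangle=\sqrt{a_m}\,Y_{m+1}+\sqrt{b_m}\,E_mY_{m-1}.\tag{2.6}$$

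Now define

$$Z_m=(I\otimes U^\dagger)\big(\sqrt{b_m}\,Y_{m+1}-\sqrt{a_m}\,E_mY_{m-1}\big).\tag{2.7}$$

By (2.4) and (2.5), $(I\otimes\langle0|)Z_m=0$. Solving (2.6) and (2.7) for $Y_{m+1}$ and $E_mY_{m-1}$ gives (2.2) and (2.3). □

Equation (2.2) also holds for $m=0$, with $Y_0=1$ and $Z_0=0$. The vector $Z_m$ depends on the unspecified columns of $U$. Even so, it can be told apart from $Y_m|0\rangle$ without a query, by checking whether the last factor is $|0\rangle$.

### 2.2 The algorithm

Fix the target degree $\ell$. Define $s_\ell,s_{\ell-1},\dots,s_0$ by

$$s_\ell=0,\qquad s_m=1-\frac{b_{m+1}}{a_{m+1}}\,s_{m+1}.\tag{2.8}$$

Since $b_{m+1}\le a_{m+1}$, all these numbers lie in $[0,1]$. We show that after $m$ queries we can hold the state

$$S_m=\sqrt{1-b_ms_m}\;Y_m|0\rangle+\sqrt{b_ms_m}\;Z_m\in V^{\otimes(m+1)}.\tag{2.9}$$

At the start $S_0=|0\rangle$, and at the end $S_\ell=Y_\ell|0\rangle$. The following steps turn $S_m$ into $S_{m+1}$. They use a flag qubit that starts in $|{\uparrow}\rangle$.

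**Step 1.** Rotate the flag if the last factor is $|0\rangle$. Because $1-b_ms_m=a_ms_m+(1-s_m)$, the angle can be chosen to give

$$\sqrt{s_m}\,|{\uparrow}\rangle\big(\sqrt{a_m}\,Y_m|0\rangle+\sqrt{b_m}\,Z_m\big)+\sqrt{1-s_m}\,|{\downarrow}\rangle\,Y_m|0\rangle .$$

**Step 2.** Append a new factor $|0\rangle$. If the flag is $|{\downarrow}\rangle$, apply a unitary that sends $h|0\rangle|0\rangle$ to $E_{m+1}h$ for all $h\in H_m$. This unitary does not depend on the oracle.

**Step 3.** Make one query. If the flag is $|{\uparrow}\rangle$, apply $U$ to factor $m+1$. If it is $|{\downarrow}\rangle$, apply $U^\dagger$ to factor $m+2$. Controlled swaps bring the relevant factor to the oracle. By (2.2) and (2.3), the result is

$$\Big(\sqrt{s_m}\,|{\uparrow}\rangle+\sqrt{(1-s_m)b_{m+1}}\,|{\downarrow}\rangle\Big)Y_{m+1}|0\rangle-\sqrt{(1-s_m)a_{m+1}}\,|{\downarrow}\rangle\,Z_{m+1}.$$

**Step 4.** In each of the two terms the flag is in a known state. Rotate it to $|{\uparrow}\rangle$ with a positive coefficient, conditioned on whether the last factor is $|0\rangle$. By (2.8), $(1-s_m)a_{m+1}=b_{m+1}s_{m+1}$. So the state is now $|{\uparrow}\rangle S_{m+1}$.

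The procedure leaves no garbage and no phase. It can therefore be controlled by a register holding $\ell\le T$, with branch $\ell$ idle after its $\ell$-th query. It remains to count gates, and only step 2 needs attention.

**Proposition 2** *The isometry $E_m$ can be implemented to precision $\delta$ with $\mathrm{poly}(m,\log N,\log(1/\delta))$ gates.*

**Proof.** The space $H_m$ is the kernel of

$$\Lambda=\sum_{i<j}(I-\mathrm{SWAP}_{ij})+\sum_{i<j}|\Omega\rangle\langle\Omega|_{ij}.$$

The two sums are positive semidefinite and commute. The first has integer eigenvalues, because the sum of all transpositions acts as an integer in each irreducible representation of the symmetric group. Its kernel is the symmetric subspace.

Identify symmetric tensors with homogeneous polynomials in $\mathbf y\in\mathbf R^N$. The second sum then acts as $\|\mathbf y\|^2\Delta/2N$, where $\Delta$ is the Laplacian. Its eigenvalues are $j(2m-2j+N-2)/N$ for $0\le j\le m/2$. Hence all nonzero eigenvalues of $\Lambda$ are at least 1.

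Moreover, $\Lambda$ is a linear combination, of total weight $O(m^2)$, of the identity, swaps and reflections about $|\Omega\rangle$. Singular value transformation [14] thus implements $e^{\mathbf i\theta\Pi_m}$, for any $\theta$, within the stated cost.

For a unit vector $h\in H_{m-1}$, consider the span of $h\otimes|\Omega\rangle$ and $E_mh$. On this span, $I\otimes|\Omega\rangle\langle\Omega|$ and $\Pi_m\otimes I$ act as the projectors onto these two vectors. Their inner product is $\sqrt{\gamma_m}$. It is known, it does not depend on $h$, and $\gamma_m\ge1/(2m)$ by (2.1). Exact amplitude amplification [15], in its oblivious form [16], maps the first vector to the second in $O(\sqrt m)$ rounds. □

We have proved the following result, in which unused factors are padded with $|0\rangle$.

**Theorem 1** *Let $(c_0,\dots,c_T)$ be a given unit vector. There is an algorithm with $T$ queries that, for every real unit vector $u$ and every oracle for $u$, prepares exactly*

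$$\sum_{\ell=0}^Tc_\ell\,|\ell\rangle\,Y_\ell(u).\tag{2.10}$$

*It can be implemented to precision $\delta$ with the same $T$ queries and $\mathrm{poly}(T,\log N,\log(1/\delta))$ other gates.*

**Remark 1** The algorithm interpolates between two familiar ones. When $N\to\infty$ with $\ell$ fixed, $s_m\to1$ for all $m<\ell$, and each query appends a copy of $|u\rangle$. When $N=2$, the $s_m$ alternate between 1 and 0. Then $U$ and $U^\dagger$ alternate as in Grover's iteration, and the $G_\ell$ are the Chebyshev polynomials.

## 3 Preparing the feature states of an arbitrary RBF

### 3.1 One feature state

For the lower bounds, we draw $U$ from the Haar measure on $SO(N)$, so that $u=U|0\rangle$ is uniform on the sphere. Let $\mathcal P_T$ be the space of functions on $SO(N)$ given by polynomials of degree at most $T$ in the entries of $U$. Since $U^\dagger$ is the transpose of $U$, every amplitude of a $T$-query algorithm lies in $\mathcal P_T$.

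For $a<b$, let $X_{ab}=|b\rangle\langle a|-|a\rangle\langle b|$, and define

$$(\partial_{ab}f)(U)=\frac{d}{d\theta}f(Ue^{\theta X_{ab}})\Big|_{\theta=0},\qquad \mathcal L=-\sum_{a<b}\partial_{ab}^2 .$$

The operator $\mathcal L$ is self-adjoint and nonnegative, and it preserves each $\mathcal P_T$. On functions of $u$, only the $\partial_{0b}$ act. They differentiate along $N-1$ orthogonal great circles through $u$, so $\mathcal L$ is then the spherical Laplacian. Its eigenvalue on spherical harmonics of degree $\ell$ is $(N-1)\mu_\ell$.

**Proposition 3** *On $\mathcal P_T$ we have $\mathcal L\le(N-1)\mu_T$. In particular, $\mathcal P_T$ is orthogonal to every spherical harmonic in $u$ of degree greater than $T$.*

**Proof.** The space $\mathcal P_T$ is spanned by the entries of $U^{\otimes n}$ with $n\le T$. We have

$$-\sum_{a<b}X_{ab}^2=(N-1)I,\qquad-\sum_{a<b}X_{ab}\otimes X_{ab}=\mathrm{SWAP}-N|\Omega\rangle\langle\Omega| .$$

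Hence $\mathcal L\,U^{\otimes n}=U^{\otimes n}C_n$, where

$$C_n=n(N-1)I+\sum_{i\ne j}\big(\mathrm{SWAP}_{ij}-N|\Omega\rangle\langle\Omega|_{ij}\big)\le n(n+N-2)I .$$

So $\mathcal P_T$ is spanned by eigenfunctions of $\mathcal L$ with eigenvalues at most $(N-1)\mu_T$. The second claim follows because $\mu_\ell$ is strictly increasing. □

By (1.3), the vectors $\sum_\ell\sqrt{p_\ell}\,|\ell\rangle Y_\ell(u)$ have the same inner products as the $\psi(u)$. The two families differ by a fixed isometry of their closed spans, so we may identify them. Let $\psi_T(u)$ be the part with $\ell\le T$. It has norm $\sqrt{F(T)}$. It lies in the closed span, because (A.2) gives

$$\psi_T(u)=\sum_{\ell\le T}d_\ell\,\mathbf E_v[G_\ell(u\cdot v)\psi(v)].$$

If $F(T)>0$, theorem 1 prepares $\psi_T(u)/\sqrt{F(T)}$, which has overlap $\sqrt{F(T)}$. If $F(T)=0$, overlap 0 is attained by flipping a work qubit. Conversely, proposition 3 shows that every $T$-query algorithm satisfies

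$$\mathbf E_U\,\mathrm{Re}\langle\psi(u)|\Psi(U)\rangle=\mathbf E_U\,\mathrm{Re}\langle\psi_T(u)|\Psi(U)\rangle\le\sqrt{F(T)} .\tag{3.1}$$

### 3.2 The density matrix of the network

The training algorithm of [1] consumes only the density matrix $A/M$. One might hope to prepare it more cheaply through a different purification, or by querying several samples. We show that this does not help when $M$ is large.

Let all samples have norm $R$, so that $A=(k(u_i\cdot u_j))_{M\times M}$. Write $\mathrm{Fid}(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$. Running the algorithm of section 3.1 under the control of $|i\rangle$ gives overlap $\sqrt{F(T)}$ with $|\Phi\rangle$. So it gives fidelity at least $F(T)$ with $A/M$.

For the converse, let $U_1,\dots,U_M$ be independent and Haar random. Let $\rho$ be the $M\times M$ output density matrix of any $T$-query algorithm. Fix $T'>T$, and let $y_1,\dots,y_D$ be a real orthonormal basis of the spherical harmonics of degrees $T+1,\dots,T'$. Define the $M\times D$ matrix $B$ by $B_{i\alpha}=y_\alpha(u_i)/\sqrt M$, and let $Q$ be the projector onto its range.

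The entry $\rho_{ij}$ is a polynomial of total degree at most $2T$ in the oracles. If $i\ne j$, each of its monomials has degree at most $T$ in $U_i$ or in $U_j$. Proposition 3 and independence give $\mathbf E[\rho_{ij}\,y_\alpha(u_i)y_\alpha(u_j)]=0$. On the diagonal, $\sum_\alpha y_\alpha(u_i)^2=D$ by (A.1). Therefore

$$\mathbf E\,\mathrm{Tr}(\rho BB^\dagger)=D/M .\tag{3.2}$$

As $M\to\infty$, the law of large numbers gives $B^\dagger B\to I_D$ in probability, and hence $\|BB^\dagger-Q\|\to0$ in probability. Since $\mathrm{Tr}(\rho Q)\le1$, it follows that $\mathbf E\,\mathrm{Tr}(\rho Q)\to0$, uniformly over all algorithms.

On the other hand, $A/M=\sum_\ell p_\ell A_\ell$, where $A_\ell=(G_\ell(u_i\cdot u_j)/M)_{M\times M}$ is a density matrix. By (A.1), $A_\ell$ is supported in the range of $Q$ for $T<\ell\le T'$. So $\mathrm{Tr}(QA/M)\ge F(T')-F(T)$. Fidelity cannot decrease under the measurement $\{Q,I-Q\}$, which gives

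$$\sqrt{\mathrm{Fid}(\rho,A/M)}\le\sqrt{\mathrm{Tr}(\rho Q)}+\sqrt{1-F(T')+F(T)} .$$

Take expectations, let $M\to\infty$, and then let $T'\to\infty$. The right side tends to $\sqrt{F(T)}$. Together with section 3.1, this proves the main result.

**Theorem 2** *Let $\phi$ be a continuous positive definite RBF on $\mathbf R^N$ with $\phi(0)=1$. Let the samples have norm $R$, and let $F$ be given by (1.3) and (1.4). For every $T\ge0$ the following hold.*

*(a) The largest overlap with $|\psi_{\mathbf x}\rangle$ attainable in $T$ queries is exactly $\sqrt{F(T)}$.*

*(b) The largest worst-case fidelity with $A/M$ attainable in $T$ queries is at least $F(T)$ for every $M$, and tends to $F(T)$ as $M\to\infty$.*

*The same holds for every family of states satisfying (1.2) with $k$ continuous and real. In particular, such a family can be prepared exactly in $T$ queries if and only if $k$ is a polynomial of degree at most $T$.*

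**Remark 2** For the Gaussian, the construction is gate efficient, and it handles different norms. Write $t^n=\sum_\ell w_{n\ell}G_\ell(t)$. The numbers $w_{n\ell}\ge0$ are computed from the recurrence with coefficients (2.1). The states

$$\sum_{n,\ell}\sqrt{e^{-z}z^nw_{n\ell}/n!}\;|n\rangle|\ell\rangle Y_\ell(u),\qquad z=\|\mathbf x\|^2/\sigma^2,$$

have Gaussian inner products on all of $\mathbf R^N$, so they can replace the coherent states in (1.1). Terms with $n$ beyond $O(z+\log(1/\delta))$ can be dropped. Theorem 1 then uses $\mathrm{poly}(z,\log N,\log(1/\delta))$ gates.

## 4 The Gaussian RBF and the readout problem

### 4.1 A sharp threshold

Let $\psi(u)$ be either the coherent state of mean photon number $z>0$ or the tensor power $|u\rangle^{\otimes z}$. Let $L$ be a random degree with distribution $(p_\ell)$, so that $F(T)=\Pr[\mu_L\le\mu_T]$. For every $j$,

$$\mathbf E\,G_L^{(j)}(1)=k^{(j)}(1)\le z^j,\tag{4.1}$$

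with equality for $j=1$. For $k=t^z$, this comes from differentiating a finite sum. The Gaussian kernel is a Poisson mixture of powers, and all terms are nonnegative by (A.4), so the identity holds for it too.

By (A.4), $G_\ell'(1)=\mu_\ell$ and $G_\ell''(1)=\frac{N-1}{N+1}\mu_\ell(\mu_\ell-1)$. Hence

$$\mathbf E\,\mu_L=z,\qquad\mathrm{Var}\,\mu_L\le\eta z^2,\qquad\text{where }\ \eta=\frac1z+\frac2{N-1}.\tag{4.2}$$

If $\mu_T\ge(1+c)z$, Chebyshev's inequality gives $F(T)\ge1-\eta/c^2$.

For high precision, take $j\ge1$ and $T\ge2j$. By (A.4), $G_\ell^{(j)}(1)$ is nondecreasing in $\ell$, and each factor of $G_T^{(j)}(1)$ is at least $T(T+N-2)/(2(N+2j))$. Markov's inequality and (4.1) give

$$1-F(T)\le\Big(\frac{2z(N+2j)}{T(T+N-2)}\Big)^j.\tag{4.3}$$

This is at most $2^{-j}$ if $T\ge2\sqrt{z(N+2j)}$. Since $T+N-2\ge(N+2j)/2$, the same is true if $T\ge8z$.

Below the threshold, theorem 2 rules out preparation without garbage. For copies of a state it is natural to allow garbage, so we prove a stronger converse. Its last step follows the proof of the Davis–Kahan theorem [17].

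**Proposition 4** *Suppose that $\mu_T\le(1-c)z$ with $0<c<1$. If a $T$-query algorithm outputs the possibly mixed state $\rho_U$, then $\mathbf E_U\langle\psi(u)|\rho_U|\psi(u)\rangle\le3\eta/c^2$.*

**Proof.** All norms of functions are $L^2$ norms on $SO(N)$. Let $J$ be the isometry that sends a scalar function $f$ to the vector-valued function $f(U)\psi(u)$. Let $P$ be the orthogonal projector onto the vector-valued functions whose coordinates lie in $\mathcal P_T$. It commutes with $\mathcal L$.

The purified output $\Psi$ of the algorithm satisfies $(P\otimes I)\Psi=\Psi$, where $I$ acts on the discarded registers. So the expected fidelity is

$$\|(J^\dagger P\otimes I)\Psi\|^2\le\|PJ\|^2 .$$

Set $\lambda=(N-1)z$. For a polynomial $g$, let $f=(\mathcal L+\lambda)^{-1}g$, which is again a polynomial. By the spectral theorem,

$$\|f\|\le\|g\|/\lambda,\qquad\langle f,\mathcal Lf\rangle\le\|g\|^2/(4\lambda).$$

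The product rule gives $\mathcal LJf=Jg+e$, where

$$e=f\,(\mathcal L-\lambda)\psi-2\sum_{b\ge1}(\partial_{0b}f)(\partial_{0b}\psi).$$

At every point $U$, (4.2) gives

$$\|(\mathcal L-\lambda)\psi(u)\|^2=(N-1)^2\,\mathrm{Var}\,\mu_L\le\eta\lambda^2 .$$

Differentiating (1.2) shows that, at every point, the vectors $\partial_{0b}\psi$ are orthogonal and have squared norm $k'(1)=z$. Therefore

$$\|e\|\le\sqrt\eta\,\lambda\|f\|+2\sqrt{z\langle f,\mathcal Lf\rangle}\le\Big(\sqrt\eta+\frac1{\sqrt{N-1}}\Big)\|g\|\le\sqrt{3\eta}\,\|g\|.$$

By proposition 3, $\mathcal L\le(1-c)\lambda$ on the range of $P$. From $PJg=\mathcal LPJf-Pe$ we get

$$\|PJg\|\le\big((1-c)\|PJ\|+\sqrt{3\eta}\big)\|g\|.$$

Polynomials are dense, so $\|PJ\|\le\sqrt{3\eta}/c$. □

We collect these bounds.

**Theorem 3** *Let the target be the coherent state $|\psi_{\mathbf x}\rangle$ with $z=\|\mathbf x\|^2/\sigma^2$, or $z$ copies of a real state. Let $\eta=1/z+2/(N-1)$ and $0<c<1$.*

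*(a) If $\mu_T\ge(1+c)z$, then $T$ queries attain squared overlap at least $1-\eta/c^2$.*

*(b) If $\mu_T\le(1-c)z$, then every $T$-query algorithm has average fidelity at most $3\eta/c^2$, even if it discards registers.*

*(c) For every integer $j\ge1$, squared overlap at least $1-2^{-j}$ is attained whenever*

$$T\ge\max\Big\{2j,\ \min\big\{8z,\ 2\sqrt{z(N+2j)}\big\}\Big\}.$$

Thus, when $N$ and $z$ tend to infinity at any relative rate, the optimal fidelity jumps from 0 to 1 at

$$T=(1+o(1))\,\frac{\sqrt{N^2+4Nz}-N}{2}.\tag{4.4}$$

For instance, $N$ copies of a real state cost about $0.618N$ queries, and $2N$ copies cost about $N$ queries.

**Remark 3** The cost depends strongly on the choice of $\phi$. By another theorem of Schoenberg [18], a continuous RBF with $\phi(0)=1$ that is positive definite in all dimensions has the form $\phi(r)=\mathbf E\exp(-Sr^2/2\sigma^2)$ for a random variable $S\ge0$. Let $z=R^2/\sigma^2$. Suppose that $N,z\to\infty$ and $\mu_T/z\to y>0$, where $\Pr[S=y]=0$. Then

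$$F(T)\to\Pr[S\le y].$$

Indeed, $F(T)$ is linear in $\phi$. Given $S=s$, equation (4.2) shows that $\mu_L/z\to s$ in probability, and dominated convergence finishes the proof.

Let $g$ be a standard normal variable. The inverse multiquadric $(1+r^2/\sigma^2)^{-1/2}$ has $S=g^2$, and the Laplace function $e^{-r/\sigma}$ has $S=g^{-2}$. For a small limiting infidelity $\epsilon$, they need $y\sim2\ln(1/\epsilon)$ and $y\sim2/(\pi\epsilon^2)$ respectively. For the Gaussian, any $y>1$ suffices.

### 4.2 Reading out a real state

The conclusion of [1] names the readout of the weight state as a limitation of quantum training. The weights are real, so theorem 1 applies to any circuit that prepares them. We now find the least worst-case value of $\mathbf E\|\hat u-u\|^2$ over all $T$-query algorithms that output a classical vector $\hat u\in\mathbf R^N$. Let $\xi$ be the largest zero of $G_{T+1}$.

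For the algorithm, prepare the state (2.10) with real coefficients. Measure it with the operators $|e_v\rangle\langle e_v|$, where $v$ is uniform on the sphere and

$$|e_v\rangle=\sum_{\ell\le T}\sqrt{d_\ell}\,|\ell\rangle Y_\ell(v).$$

By (A.2), these operators average to the identity on $\bigoplus_{\ell\le T}H_\ell$. The outcome $v$ has density $\big(\sum_\ell c_\ell\sqrt{d_\ell}\,G_\ell(u\cdot v)\big)^2$.

The polynomials $\sqrt{d_\ell}\,G_\ell$ are orthonormal. So $\mathbf E[u\cdot v]=\sum_{\ell,m}c_\ell W_{\ell m}c_m$, where $W$ is their Jacobi matrix of order $T+1$. It has zero diagonal and off-diagonal entries $\beta_m=\sqrt{a_mb_{m+1}}$ for $0\le m<T$. Its largest eigenvalue is $\xi$. Choose $(c_\ell)$ as the corresponding eigenvector and output $\hat u=\xi v$. Then $\mathbf E\|\hat u-u\|^2=1-\xi^2$ for every oracle. For $N=2$ and $N=3$, probe states of this kind are known from optimal clocks [19] and from the transmission of a direction [20].

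For the lower bound, take $U$ Haar random. The final states of an algorithm span a finite-dimensional space, so its measurement has a density with respect to a fixed measure on the outcomes. The likelihood $q(U)$ of each outcome is a nonnegative element of $\mathcal P_{2T}$.

Fix a unit vector $v$ and put $\bar q(t)=\mathbf E[q(U)\mid u\cdot v=t]$. By proposition 3, $\bar q$ is orthogonal to $G_\ell$ for all $\ell>2T$. So it is a nonnegative polynomial on $[-1,1]$ of degree at most $2T$. Gauss quadrature at the zeros of $G_{T+1}$ is exact for both $\bar q$ and $t\bar q$, and it has positive weights. Hence $\mathbf E[t\bar q(t)]\le\xi\,\mathbf E[\bar q(t)]$.

Since $v$ was arbitrary, the posterior mean of $u$ has norm at most $\xi$ after every outcome. As $\|u\|=1$, every estimator has mean square error at least $1-\xi^2$.

Finally we estimate $\xi$. Let $N\ge5$ and $T\ge1$. From (2.1),

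$$1-4\beta_m^2=\frac{(N-2)(N-4)}{(2m+N-2)(2m+N)}\le\Big(\frac N{N+2m}\Big)^2,$$

and $\beta_m$ is increasing. Thus $\xi\le2\beta_{T-1}$, which gives

$$\sqrt{1-\xi^2}\ge\frac{N-4}{N+2T}.$$

For the other direction, let $n=\lceil(N+2T)/\sqrt N\rceil$. If $n\le T+1$, the last $n\times n$ principal block of $W$ shows that $\xi\ge2\beta_{T-n+1}\cos\frac\pi{n+1}$. Therefore

$$1-\xi^2\le1-4\beta_{T-n+1}^2+\frac{\pi^2}{n^2}\le\Big(\frac N{N+2T}\Big)^2\Big[\Big(1-\frac2{\sqrt N}\Big)^{-2}+\frac{\pi^2}N\Big].$$

If $n>T+1$, then $N/(N+2T)>1-2/\sqrt N$, so the last expression exceeds 1 and still bounds $1-\xi^2$. For $T=0$ we have $\xi=0$. This establishes our last result.

**Theorem 4** *The least worst-case root mean square error with which $T$ queries can estimate a real unit vector in $\mathbf R^N$ is exactly $\sqrt{1-\xi^2}$, where $\xi$ is the largest zero of $G_{T+1}$. As $N\to\infty$, uniformly in $T\ge0$,*

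$$\sqrt{1-\xi^2}=\big(1+O(N^{-1/2})\big)\,\frac N{N+2T}.\tag{4.5}$$

So for fixed $0<\epsilon<1$, error $\epsilon$ costs $(1+o(1))\frac N2(\frac1\epsilon-1)$ queries. For real states, this removes the logarithmic gap in [9] and determines the constant. Theorem 4 counts queries only.

## 5 Conclusions

The Gegenbauer coefficients of a radial kernel have an exact computational meaning: the $T$-th query adds precisely $p_T$ to the best squared overlap with the feature state. One algorithm, which runs the oracle and its inverse in superposition, attains this for all RBFs. It also gives the sharp rate for replicating real states and the optimal estimator for reading them out.

Three restrictions should be noted. First, the lower bounds concern black-box amplitude encodings. If the coordinates of a sample can be read, then $N$ reads always suffice. Second, the bounds concern the states in (1.1). They do not address the linear system step of [1], or training methods that avoid these states. Third, proposition 1 uses the fact that the vectors are real, as they are in an RBF network. We leave open the exact optimum for complex vectors.

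## Appendix A: Standard facts on spherical harmonics

The following facts can be found in [21, 22]. Expectations refer to the uniform probability measure on the unit sphere of $\mathbf R^N$.

The functions $v\mapsto\langle v|^{\otimes m}h$ with $h\in H_m$ are the spherical harmonics of degree $m$. They form the eigenspace of the spherical Laplacian with eigenvalue $m(m+N-2)$. The space $H_m$ is irreducible under $O(N)$, and the vectors fixed by the stabilizer of $u$ form the line spanned by $Y_m(u)$.

If $y_1,\dots,y_{d_m}$ is a real orthonormal basis of the spherical harmonics of degree $m$, the addition theorem states that

$$\sum_\alpha y_\alpha(u)y_\alpha(v)=d_mG_m(u\cdot v).\tag{A.1}$$

Consequently,

$$\mathbf E_v[G_m(u\cdot v)G_n(u'\cdot v)]=\delta_{mn}\,G_m(u\cdot u')/d_m .\tag{A.2}$$

Thus the $G_m$ are the orthogonal polynomials for the distribution of $t=u\cdot v$, and they are complete. Computing $\mathbf E[tG_mG_{m-1}]$ from the recurrence in two ways gives

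$$b_md_m=a_{m-1}d_{m-1}.\tag{A.3}$$

The derivatives at the endpoint are

$$G_m^{(j)}(1)=\prod_{i=0}^{j-1}\frac{(m-i)(m+i+N-2)}{N-1+2i},\tag{A.4}$$

which is zero for $m<j$.

The zeros of $G_{T+1}$ lie in $(-1,1)$. They are the eigenvalues of the Jacobi matrix $\big(\sqrt{d_\ell d_m}\,\mathbf E[tG_\ell G_m]\big)_{0\le\ell,m\le T}$. They are also the nodes of the Gauss quadrature rule for the distribution of $t$. This rule has positive weights and is exact for polynomials of degree at most $2T+1$.
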